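# Community Detection on Multilayer Networks with Arbitrary Covariates: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a multilayer network has both assortative and disassortative layers, the known efficient methods need a total degree $D$ of order at least $\sqrt L$, where $L$ is the number of layers. Exhaustive search only needs $D\to\infty$. We determine how informative nodal covariates must be to close this gap when they may be corrupted, partly missing, or computed from the networks themselves.

For two communities and $L\le\sqrt N$, the threshold is given by the Gaussian isoperimetric function. For one bounded, standardized covariate, the critical correlation with the labels is $1/\beta$, where $\beta\asymp\sqrt D$ is the signal-to-noise ratio of a node. Above the threshold, a polynomial-time algorithm recovers all labels, and it tolerates alteration of a fraction $o(D^{-1/2})$ of the edges. Below it, there are covariates and alterations of this size for which every polynomial estimator of degree $o(L/D^2)$ fails. With no alteration, the lower bound holds up to an explicit constant factor, which tends to one as the fraction of observed covariates decreases.

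## 1 Introduction

A multilayer network records $L$ kinds of interaction among the same $N$ nodes, by adjacency matrices $W(1),\dots,W(L)$. Community detection asks for the partition of the nodes shared by the layers. Nodal covariates are often available as well, and one wants to know when they help.

The simplest approach averages the layers [2, 3]. It suffers from signal cancellation when some layers are assortative and others are disassortative. Summing the squared layers avoids cancellation [4], but requires $D\gtrsim\sqrt{L\log N}$, where $D$ is the expected degree of a node over all layers. Lei, Zhang and Zhu [5] showed that $D\to\infty$ is statistically sufficient. They also showed that low-degree tests fail when $D$ is below $\sqrt L$ by a logarithmic factor. Signal cancellation thus creates a wide computational gap.

Spectral methods with covariates are studied in [6, 7] for one layer. Zhao, Wang and Li [1] proposed two multilayer versions: SCANC squares the average layer, and SCALC averages the squared layers. Sharp thresholds with covariates are obtained in [8, 9, 10], under the assumption that covariates and edges are independent given the labels. This assumption fails in the primary school analysis of [1], where the covariates are computed from the same contact records as the networks. That paper closes by asking about nonlinear aggregation, and about missing or corrupted covariates.

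In this work, the covariates may depend on the labels and the networks in any way. Let $z\in\{\pm1\}^N$ be the labels. Let $\mathcal I(p)$ be the standard normal density at its $p$-th quantile. We show that the covariates close the gap once they single out a set $A$ of nodes with

$$\frac{\beta}{N}\Big|\sum_{i\in A}z_i\Big|>\mathcal I\Big(\frac{|A|}{N}\Big),\tag{1}$$

and that this criterion is sharp (Theorems 1 and 2). It has a simple reading. If the layer signs and the other labels were known, the edges of node $i$ would give the statistic $\beta z_i+\xi_i$, with $\xi_i$ nearly standard normal. A set of size $pN$ can collect a total noise of $N\mathcal I(p)$ at most. So (1) says that the noise cannot cancel the label imbalance of $A$. The main difficulty is to show that cancelling this one statistic suffices to defeat all low-degree estimators, and that nothing less does.

The closest results concern tensor PCA and constraint satisfaction. For a Gaussian tensor of order three, Montanari and Richard [11] found the threshold of message passing with independent side information. They also showed that power iteration succeeds from an arbitrary start whose correlation is a large multiple of $\beta^{-1/2}$. Ghoshal, Makarychev and Makarychev [12] studied parity equations with independently generated advice. We know of no earlier sharp threshold, or matching lower bound, for side information that may depend on the noise.

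Section 2 presents the algorithm. Section 3 gives the model, the recovery guarantee and the lower bounds. Section 4 discusses what remains open. All proofs are in the supplementary material that follows it.

### 1.1 Notations

Write $[N]=\{1,\dots,N\}$ and $z(A)=\sum_{i\in A}z_i$. For a matrix $X$, let $\|X\|_{\infty\to1}$ be the maximum of $x^\top Xy$ over sign vectors $x,y$. We write $\zeta$ for a standard normal variable and $\varphi$ for its density. Then

$$\mathcal I(p)=\min_t\{pt+\mathbb E(\zeta-t)_+\},\qquad 0<p<1,$$

and $\mathcal I(0)=\mathcal I(1)=0$. The odd part of a function $f$ is $f^o(x)=(f(x)-f(-x))/2$. All limits are as $N\to\infty$.

## 2 Clustering on Cross-Layer Products

### 2.1 Multilayer Networks with Covariate Sets

The covariates enter through a list $\mathcal A$ of subsets of $[N]$. For a categorical covariate, $\mathcal A$ contains all unions of categories. For numerical covariates $Y\in\mathbb R^{N\times R}$, it contains the at most $(N+1)R$ sets $\{i:Y_{ir}>t\}$. Only one set in the list needs to be informative.

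Let $\rho$ be the baseline edge probability, which we take as known, and let $D=(N-1)L\rho$. Denote the centered layers by $U(l)$. Apart from centering and normalization, SCANC averages the products $U(l)U(l')$ over all pairs, and SCALC averages those with $l=l'$. We do not average them. We apply the products to a covariate vector and keep the results as separate columns.

### 2.2 The Algorithm

We use the following result of Alon and Naor [14]. There is a deterministic polynomial-time routine that, given a matrix $X$, returns sign vectors with $x^\top Xy\ge0.03\|X\|_{\infty\to1}$.

**Algorithm 1.** *Input:* observed layers $W'(1),\dots,W'(L)$ with $L$ even, the density $\rho$, and the list $\mathcal A$.

1. Delete all edges at nodes whose total degree exceeds $3D$. Let $n_i'$ be the remaining total degree of node $i$, and set $U(l)=W'(l)-\rho(\mathbf 1\mathbf 1^\top-I)$ for the trimmed layers.
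2. For each $A\in\mathcal A$, set $v_i=(2-n_i'/D)1\{i\in A\}$. With $\mathcal H$ equal to the first half of the layers, and then to the second half, form
$$X=\big[U(l)U(l')v\big]_{l\in\mathcal H,\ l'\notin\mathcal H}\in\mathbb R^{N\times L^2/4}.$$
Also form $[U(l)\mathbf 1_A]_{l\in[L]}$. Apply the Alon–Naor routine to each of these matrices, and keep the left vector $x$ as a candidate.
3. Select the candidate that maximizes $\sum_l|x^\top U(l)x|$.
4. Repeat $\lceil\log_2N\rceil+2$ times: set $w_l=\operatorname{sign}(x^\top U(l)x)$, and then $x\leftarrow\operatorname{sign}(\sum_lw_lU(l)x)$. Return $x$.

**Remark 1.** The running time is polynomial in $N$ and $|\mathcal A|$, and there is no weight to tune between networks and covariates. The use of the $\infty\to1$ norm on sparse networks follows Guédon and Vershynin [13]. Step 4 is a refinement of the usual kind; see [21].

## 3 Theoretical Guarantee

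### 3.1 Multilayer Blockmodel with Arbitrary Covariates

**Definition 1.** Fix $\varepsilon\in(0,1)$. Given labels $z\in\{\pm1\}^N$ and unknown layer signs $s\in\{\pm1\}^L$, the entries

$$W_{ij}(l)\sim\mathrm{Bernoulli}\big(\rho(1+\varepsilon s_lz_iz_j)\big),\qquad i<j,\ l\in[L],$$

are independent. Covariates are recorded on a deterministic set $\Omega\subset[N]$, and may depend arbitrarily on $(z,s,W)$. The signal-to-noise ratio of a node is

$$\beta=\varepsilon\sqrt{D/(1-\varepsilon^2)}.$$

For $\varepsilon=1/2$ this is the network model of [5]. Throughout, $L$ is even and

$$L\le N,\quad\rho\to0,\quad D/\log N\to\infty,\quad z([N])=o(N/\sqrt D),\quad|\Omega|/N\to q\in(0,1].$$

**Definition 2.** Fix $\nu_1,\dots,\nu_R>0$ and $g_1,\dots,g_R$ with $\sum_r\nu_r=1$ and $\sum_r\nu_rg_r=0$. A covariate $Y\in[R]^\Omega$ has *profile* $(\nu,g)$ if the sets $A_r=\{i\in\Omega:Y_i=r\}$ satisfy

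$$|A_r|/|\Omega|\to\nu_r,\qquad\beta z(A_r)/|\Omega|\to\nu_rg_r$$

in probability. Its *strength* is

$$\Lambda(\nu,g)=\max_{\emptyset\ne B\subsetneq[R]}\frac{\sum_{r\in B}\nu_rg_r}{\mathcal I(\sum_{r\in B}\nu_r)}.$$

Such a covariate is very weak on its own. It predicts a label with probability $1/2+O(D^{-1/2})$.

### 3.2 Recovery above the Threshold

**Theorem 1.** *Fix $\delta>0$ and a sequence $\Gamma=o(N\sqrt D)$. There are constants $C,C_1$, depending only on $\varepsilon$, such that the following holds with probability $1-o(1)$ over $W$. For every $W'$ that differs from $W$ in at most $\Gamma$ entries, and every list $\mathcal A$ containing a set $A\subset\Omega$ with either*

*(a) $L\le\sqrt N$ and $\beta|z(A)|/|\Omega|\ge\mathcal I(|A|/|\Omega|)+\delta$, or*

*(b) $\beta|z(A)|/N\ge C_1$,*

*Algorithm 1 mis-clusters at most $C\Gamma/D$ nodes, up to a global sign. In particular, it recovers $z$ exactly when $\Gamma=0$.*

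Thus for $L\le\sqrt N$, every covariate with $\Lambda>1$ lowers the required total degree from about $\sqrt L$ to just above $\log N$. The guarantee is simultaneous over all lists, so the covariates may be chosen after seeing the networks.

### 3.3 Lower Bounds and Comparison

For the lower bounds, $z$ is uniform on $\{\pm1\}^N$, and the signs $s_{2t-1}=-s_{2t}$, $t\le L/2$, are independent and uniform. For observed layers $W'$, let $G$ record the sums $W'(2t-1)+W'(2t)$. Call a triple $e=(i,j,t)$ with $i<j$ an *edge of $G$* if its sum is one. Its *sign* is

$$\chi_e=W'_{ij}(2t-1)-W'_{ij}(2t).$$

The pair $(G,\chi)$ is equivalent to $W'$, and $G$ will be independent of $(z,s)$. We measure hardness by low-degree estimation [15].

**Definition 3.** A joint law of $(z,W',Y)$ is *$k$-opaque* if both of the following hold.

1. With probability $1-o(1)$ over $G$, any $2k$ of the signs $\chi_e$ are independent and uniform given $(G,Y)$.
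2. $\mathbb E(f-z_1z_2)^2\ge1-o(1)$, uniformly over polynomials $f$ of degree at most $k$ in $W'$ whose coefficients are arbitrary functions of $Y$.

The estimator $f=0$ has error one, so the second property says that these polynomials learn nothing.

**Theorem 2.** *Suppose $1\le k=o(L/D^2)$ and $\Lambda(\nu,g)<1$. There is a joint law of $(z,s,W,W',Y)$ with these properties.*

1. *$(z,s,W)$ follows Definition 1, and $W'$ differs from $W$ in $o(N\sqrt D)$ entries in expectation.*
2. *The pairs $(z_i,Y_i)$, $i\in\Omega$, are i.i.d., and $Y$ has profile $(\nu,g)$.*
3. *The law of $(z,W',Y)$ is $k$-opaque.*

Theorems 1 and 2 place the threshold at $\Lambda=1$ when $L\le\sqrt N$. Theorem 2 alters a fraction $o(D^{-1/2})$ of the edges, which Theorem 1 tolerates. The next result alters none.

**Theorem 3.** *Suppose $1\le k=o(L/D^2)$ and $\Lambda(\nu,g)<(1+q/\varepsilon)^{-1/2}$. There is a joint law in which $(z,s,W)$ follows Definition 1, $Y$ has profile $(\nu,g)$, and $(z,W,Y)$ is $k$-opaque.*

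So on unaltered networks the threshold lies between $(1+q/\varepsilon)^{-1/2}$ and $1$. These bounds meet as $q\downarrow0$. Two special cases make the threshold concrete.

**Corollary 4.** *Let $\Omega=[N]$ and $L\le\sqrt N$, and fix $\delta\in(0,1)$. With probability $1-o(1)$, Algorithm 1 succeeds for every covariate of either of these forms:*

*(a) a noisy labeling that agrees with $z$ on a fraction at least $\dfrac12+\dfrac{1+\delta}{\beta\sqrt{2\pi}}$ of the nodes;*

*(b) a vector $y$ with entries bounded by a constant, $\|y\|_2^2\le N$, and $y^\top z/N\ge(1+\delta)/\beta$.*

*If $1+\delta$ is replaced by $1-\delta$, each class contains, with probability $1-o(1)$, the covariate of a law as in Theorem 2.*

**Remark 2.** The threshold is the price of dependence. If $A$ is independent of $W$ given $z$, the noise sum in (4) below is $o_P(N)$. The term $\mathcal I$ can then be dropped from Theorem 1(a), and every nonzero profile suffices. The hardness is also purely computational. If Step 3 searches over all sign vectors, the proof of Theorem 1 gives recovery with no covariates.

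## 4 Discussion

We have determined how strong an untrusted covariate must be to overcome signal cancellation. The answer depends on the networks only through $\beta$, and on the covariate only through $\Lambda$.

Several limitations remain. The lower bounds concern low-degree polynomials, so they are evidence about general efficient algorithms and not a proof of their failure. On unaltered networks with $q$ fixed, we have not closed the factor $\sqrt{1+q/\varepsilon}$; we expect the threshold to be $1$ there too. For $\sqrt N<L\le N$, Theorem 1(b) matches the lower bounds only up to a constant. Finally, we treat two communities and a common layer density, and we report no numerical study.

## Supplementary Material

### A Proof of Theorem 1

Here $c$ and $C$ depend only on $\varepsilon$, while $O(\cdot)$ may also depend on $\delta$ and $q$. Let $n_i$ be the true total degree of node $i$. Define

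$$V(l)=W(l)-\rho(\mathbf 1\mathbf 1^\top-I)=\rho\varepsilon s_l(zz^\top-I)+E(l),\qquad S=\sum_ls_lV(l)z,$$

where $E(l)=W(l)-\mathbb EW(l)$. Our assumptions give $D=o(N^2)$, $\mathbb ES_i=\varepsilon Dz_i$ and $\mathbb En_i=D+o(\sqrt D)$.

Suppose all $n_i\le2D$. At a node of observed degree above $3D$, at least a third of the observed edges are altered. So Step 1 deletes at most $6\Gamma$ edges, and

$$\sum_{l,i,j}|U_{ij}(l)-V_{ij}(l)|\le14\Gamma,\qquad\sum_{l,j}|V_{ij}(l)|\le3D,\qquad\sum_{l,j}|U_{ij}(l)|\le4D.\tag{2}$$

**Lemma A.1.** *With probability $1-o(1)$, the following hold for all admissible $W'$.*

*(i) $\max_i|n_i-D|=o(D)$, $\max_i|S_i-\varepsilon Dz_i|=o(D)$, and $\min_ls_lz^\top V(l)z\ge\rho\varepsilon N^2/2$.*

*(ii) For all $x,x',w$ with entries in $[-1,1]$,*
$$\Big|\sum_lw_l\,x^\top\big(U(l)-\rho\varepsilon s_lzz^\top\big)x'\Big|\le CN\sqrt D.$$
*The same holds with $V$ in place of $U$.*

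*(iii) For all $A\subset\Omega$, the vector $v$ of Step 2 satisfies*
$$|v^\top S|\ge\sqrt{(1-\varepsilon^2)D}\,\big\{\beta|z(A)|-|\Omega|\,\mathcal I(|A|/|\Omega|)-o(N)\big\}.$$

*(iv) If $L\le\sqrt N$, then for both halves $\mathcal H$ and all $u\in[-2,2]^N$,*
$$\big\|[E(l)V(l')u]_{l\in\mathcal H,\,l'\notin\mathcal H}\big\|_{\infty\to1}\le C\big(ND^{5/4}+D^{3/2}|z^\top u|\big).$$

*(v) Let $\mathcal E\subset[N]$ and $\mathcal L\subset[L]$ satisfy $|\mathcal E|\le ND^{-1/4}$ and $|\mathcal L|\le LD^{-1/4}$. At most $C(|\mathcal E|+|\mathcal L|)\log N/D$ nodes have $\varepsilon D/8$ or more true edges that lead to $\mathcal E$ or lie in a layer of $\mathcal L$.*

*Proof.* (i) This follows from Bernstein's inequality and a union bound, since $\rho N^2\ge D\gg\log N$.

(ii) It suffices to consider sign vectors. The sum $\sum_lw_lx^\top E(l)x'$ has independent bounded terms and variance $O(ND)$. Bernstein's inequality and a union bound over $2^{2N+L}$ choices bound it by $CN\sqrt D$. The diagonal contributes $O(D)$, and the alterations contribute at most $14\Gamma$.

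(iii) By (i), (2), and $\sum_i|n_i-D|=O_P(N\sqrt D)$,

$$v^\top S=\sum_{i\in A}\{S_i-\varepsilon z_i(n_i-D)\}+o(N\sqrt D)\tag{3}$$

uniformly in $A$. Define

$$\xi_i=\frac{\sum_{l,j}(s_lz_j-\varepsilon z_i)E_{ij}(l)}{\sqrt{(1-\varepsilon^2)D}}.$$

Then (3) becomes

$$v^\top S=\sqrt{(1-\varepsilon^2)D}\,\Big\{\beta z(A)+\sum_{i\in A}\xi_i+o(N)\Big\}.\tag{4}$$

For $\sigma=\pm1$ we have $(\sigma-\varepsilon)^2(1+\varepsilon\sigma)=(1-\varepsilon^2)(1-\varepsilon\sigma)$. Since $z$ is nearly balanced and $\rho\to0$, this gives $\operatorname{Var}\xi_i\to1$. By Lindeberg's theorem, $\mathbb E(\pm\xi_i-t)_+\to\mathbb E(\zeta-t)_+$ uniformly in $i$, for each fixed $t$.

Resampling one entry of $W$ changes $\sum_{i\in\Omega}(\pm\xi_i-t)_+$ by $O(D^{-1/2})$, and does so with probability $O(\rho)$. By the Efron–Stein inequality, this sum has variance $O(N)$. Hence, for all $A\subset\Omega$,

$$\pm\sum_{i\in A}\xi_i\le|A|t+|\Omega|\,\mathbb E(\zeta-t)_++o_P(N).$$

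Finitely many values of $t$ approximate the minimum that defines $\mathcal I$, uniformly on $[0,1]$. This proves (iii).

(iv) Write $u=u'+(z^\top u/N)z$. Then $u'$ lies in the polytope $\{u'\in[-4,4]^N:z^\top u'=0\}$, whose vertices belong to $\{-4,0,4\}^N$. By convexity it suffices to treat these vertices and the vector $z$.

Condition on the layers outside $\mathcal H$, and suppose they satisfy the degree bound and (ii). Fix a sign vector $x$, a sign array $\Theta$, and a vertex $u'$. Put $h_l=\sum_{l'\notin\mathcal H}\Theta_{ll'}V(l')u'$. Then $\|h_l\|_\infty\le12D$. Since $z^\top u'=0$, part (ii) gives $\|h_l\|_1\le CN\sqrt D$. Therefore $\|h_l\|_2^2\le CND^{3/2}$.

The sum $\sum_{l\in\mathcal H}x^\top E(l)h_l$ has independent terms bounded by $24D$, and variance at most $CND^{5/2}$. There are at most $2^N2^{L^2/4}3^N\le e^{3N}$ choices of $(x,\Theta,u')$. Bernstein's inequality bounds all these sums by $CND^{5/4}$. For the vector $z$, we use $\|h_l\|_2^2\le9ND^2$ and obtain $CND^{3/2}$.

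(v) Fix $\mathcal E$, $\mathcal L$ and a set of $p\ge1$ nodes. If all $p$ nodes have the stated property, we see at least $p\varepsilon D/16$ distinct edges where $O(pD^{3/4})$ are expected. By Chernoff's bound, this has probability at most $e^{-p\varepsilon D/16}$. If $p>C(|\mathcal E|+|\mathcal L|)\log N/D$ with $C$ large, there are at most $e^{p\varepsilon D/32}$ choices of the three sets. Summing over $p$ proves (v). ∎

We now work on the event of Lemma A.1.

**Step 1: a correlated candidate.** Assume (a), and put $t_l=z^\top V(l)v$. Since $\sum_ls_lt_l=v^\top S$, part (iii) shows that for one of the two halves,

$$T:=\sum_{l\notin\mathcal H}|t_l|\ge c\delta qN\sqrt D.$$

Applying (ii) to $\sum_{l\notin\mathcal H}s_lt_l$ gives $D|z^\top v|\le C(T+N\sqrt D)=O(T)$. Next,

$$V(l)V(l')v=\rho\varepsilon s_lt_{l'}z-\rho\varepsilon s_lV(l')v+E(l)V(l')v.$$

So $X=za^\top+X'$, where $a_{ll'}=\rho\varepsilon s_lt_{l'}$ and $\|za^\top\|_{\infty\to1}=N\|a\|_1\ge\varepsilon DT/2$. By (2) and (iv),

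$$\|X'\|_{\infty\to1}=O\big(\Gamma D+D^2+ND^{5/4}+D^{3/2}|z^\top v|\big)=o(DT).$$

The Alon–Naor routine therefore returns $x$ with $|x^\top z|\,\|a\|_1\ge(0.03-o(1))N\|a\|_1$. In particular $|x^\top z|\ge N/50$.

Under (b), the matrix $[U(l)\mathbf 1_A]_l$ equals $\rho\varepsilon z(A)zs^\top$ up to an error of norm $CN\sqrt D$, by (ii). The main term has norm at least $\varepsilon D|z(A)|$. The same conclusion follows when $C_1$ is large.

**Step 2: selection and the first iteration.** By (ii), uniformly over sign vectors $x$,

$$\sum_l|x^\top U(l)x|=L\rho\varepsilon(x^\top z)^2+O(N\sqrt D).$$

So the selected candidate has $|x^\top z|\ge N/60$. Replacing $z$ by $-z$ if necessary, assume $x^\top z>0$.

Each layer with $w_l\ne s_l$ contributes at least $c\rho N^2$ to $\sum_l|x^\top(U(l)-\rho\varepsilon s_lzz^\top)x|$. By (ii), there are $O(L/\sqrt D)$ such layers. Again by (ii), the vector $\sum_lw_lU(l)x$ is within $CN\sqrt D$, in $\ell_1$, of $\rho\varepsilon(w^\top s)(x^\top z)z$. The coefficient of $z$ is at least $cD$. So $O(N/\sqrt D)$ labels are wrong after one iteration.

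**Step 3: contraction.** Let $\mathcal E$ be the set of wrong labels, with $|\mathcal E|=O(N/\sqrt D)$. Let $\mathcal L$ be the set of wrong layer signs computed from them. By (2),

$$\sum_l|x^\top U(l)x-z^\top V(l)z|\le12D|\mathcal E|+14\Gamma.$$

With (i), this gives $|\mathcal L|\le C(L/N)(|\mathcal E|+\Gamma/D)$. Hence (v) applies.

Let $\Gamma_i$ count the entries at node $i$ where $U$ and $V$ differ. Let $e_i$ count the true edges at $i$ that lead to $\mathcal E$ or lie in $\mathcal L$. Then

$$z_i\Big(\sum_lw_lU(l)x\Big)_i\ge(1-o(1))\varepsilon D-\Gamma_i-2e_i.$$

A node can be wrong after the update only if $\Gamma_i\ge\varepsilon D/2$ or $e_i\ge\varepsilon D/8$. By (2) and (v), the number of wrong labels becomes at most $|\mathcal E|/2+C\Gamma/D$. After the remaining iterations it is at most $1/2+2C\Gamma/D$. Since it is an integer, it is at most $4C\Gamma/D$. ∎

### B Proofs of the Lower Bounds

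#### B.1 Preliminaries

In Definition 1 with paired layers, each triple is an edge of $G$ independently with probability $2\rho(1-\rho(1-\varepsilon^2))$, whatever $z$ and $s$ are. Given $G$,

$$\chi_e=s_{2t-1}z_iz_j\eta_e,\qquad e=(i,j,t),\tag{5}$$

where the $\eta_e$ are i.i.d. signs, independent of $(z,s)$, with mean

$$\vartheta=\frac{\varepsilon}{1-\rho(1-\varepsilon^2)}\to\varepsilon.$$

We view $G$ as a multigraph on $[N]$ whose edges carry the labels $t$. Note that $D=o(\sqrt N)$ under the hypotheses of Theorems 2 and 3.

Call $G$ *regular* if it has the following properties, for suitable sequences $o(\cdot)$.

- **(G1)** Every node has $(1+o(1))D$ edges, of which $(q+o(1))D$ lead to $\Omega$.
- **(G2)** The adjacency matrix has smallest eigenvalue at least $-o(D)$. In particular, all edge multiplicities are $o(D)$.
- **(G3)** Every nonempty set of at most $2k$ edges either uses some label $t$ an odd number of times, or has a node of degree one outside $\{1,2\}$.

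**Lemma B.1.** *$G$ is regular with probability $1-o(1)$.*

*Proof.* (G1) is Chernoff's bound. For (G2), the expected adjacency matrix is a multiple of order $D/N$ of $\mathbf 1\mathbf 1^\top-I$. By the matrix Bernstein inequality [20], the deviation from it has norm $O(\sqrt{D\log N})$.

For (G3) we use a first-moment count, as for the even covers of [16]. A violating set of $n$ edges has $n$ even. It uses at most $n/2$ labels, and at most $n$ nodes other than $1$ and $2$. The expected number of such sets is at most

$$\frac{(2\rho)^n}{n!}\binom{L/2}{n/2}\Big(\frac n2\Big)^n\binom Nn(n+2)^{2n}\le e^4\big(CD\sqrt{n/L}\big)^n.$$

The sum over $2\le n\le2k$ tends to zero, since $kD^2=o(L)$. ∎

**Proposition B.2.** *Suppose that for every regular $G$, conditionally on $G$,*

$$\chi_e=s_{2t-1}\,\eta^0_e\,v^i_ev^j_e,\qquad e=(i,j,t),$$

*where $s$, the sign vector $\eta^0$, and the $N$ node variables $(z_i,Y_i,(v^i_e)_{e\ni i})$ are mutually independent. Suppose also that $\mathbb E[v^i_e\mid Y_i]=0$ for all $e\ni i$, and that $\mathbb E[z_i\mid Y_i]=o(1)$ uniformly. Then the law is $k$-opaque.*

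*Proof.* Let $F$ be a nonempty set of at most $2k$ edges, and let $\chi^F$ be the product of their signs. Given $(G,Y)$, the expectations of $\chi^F$ and $\chi^Fz_1z_2$ factor over $s$, $\eta^0$ and the nodes. By (G3), one of the factors vanishes. This proves the first property.

Given $(G,Y)$, an admissible $f$ is a polynomial of degree at most $k$ in $\chi$. So it is conditionally uncorrelated with $z_1z_2$. Its conditional squared error is therefore at least $1-\mathbb E[z_1z_2\mid G,Y]^2=1-o(1)$. ∎

The next lemma is a finite form of Strassen's theorem on convex order [19]. A *kernel* is a measurable map $K$ from $\mathbb R$ to probability vectors on $[R]$.

**Lemma B.3.** *If $\Lambda(\nu,g)<1$, there is a kernel with all $K_r$ bounded away from zero, $\mathbb EK_r(\zeta)=\nu_r$, and $\mathbb E\zeta K_r(\zeta)=\nu_rg_r$.*

*Proof.* Choose $\theta\in(\Lambda,1)$ and put $u_r=\nu_rg_r/\theta$. Each ordering of $[R]$ gives a deterministic kernel, which cuts the line from the top into intervals of Gaussian masses $\nu_r$. For $c_1\ge\dots\ge c_R$, summation by parts gives

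$$\sum_rc_ru_r\le\sum_{r<R}(c_r-c_{r+1})\,\mathcal I(\nu_1+\dots+\nu_r).$$

The right side equals $\sum_rc_r\mathbb E\zeta K_r(\zeta)$ for the corresponding interval kernel. The same holds for every ordering, so no hyperplane separates $u$ from the moment vectors of these kernels. Hence $u$ is the moment vector of a mixture $K^0$ of them. Take $K=\theta K^0+(1-\theta)\nu$. ∎

#### B.2 Proof of Theorem 3

The idea is to divide the noise of each edge between its endpoints. Each covariate then uses only its own node's share.

Write $\eta_e=a^i_ea^j_e$, with all these signs independent. If exactly one endpoint is in $\Omega$, its sign has mean $\vartheta$ and the other sign equals one. Otherwise both signs have mean $\sqrt\vartheta$. By (5), the networks have exactly the law of Definition 1. Put $v^i_e=z_ia^i_e$ and $\eta^0\equiv1$.

For $i\notin\Omega$, the covariate is absent and $\mathbb Ev^i_e=0$. For irregular $G$, choose $Y$ arbitrarily. Now fix a regular $G$ and a node $i\in\Omega$. Drop the index $i$ from $a^i_e$, and let $\theta_e=\mathbb Ea_e$. Set

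$$\beta_i^2=\sum_{e\ni i}\frac{\theta_e^2}{1-\theta_e^2},\qquad\xi=\frac1{\beta_i}\sum_{e\ni i}\frac{\theta_e(a_e-\theta_e)}{1-\theta_e^2}.$$

By (G1), $\beta_i^2=(1+q/\varepsilon+o(1))\beta^2$. The variable $\xi$ has mean zero and variance one, and is asymptotically normal.

Let $g'=g\sqrt{1+q/\varepsilon}$, and choose $\tau\in(\Lambda(\nu,g'),1)$. Take the kernel $K^0$ of Lemma B.3 for $(\nu,g'/\tau)$, and smooth it:

$$K(x)=\mathbb EK^0\big(\tau x+\sqrt{1-\tau^2}\,\zeta\big).$$

Then $K$ has bounded derivatives, $\mathbb EK_r(\zeta)=\nu_r$, and $\mathbb EK_r'(\zeta)=\mathbb E\zeta K_r(\zeta)=\mu_r$, where $\mu_r=\nu_rg_r'$.

We will draw $Y_i$ according to

$$\mathbb P(Y_i=r\mid z_i,a)=K_r(-z_i\xi)+z_iH_r(a),$$

with a small correction $H_r$. Averaging over $z_i$ gives

$$\mathbb E[z_i1\{Y_i=r\}\mid a]=\Psi_r(a):=H_r(a)-K_r^o(\xi).$$

We require

$$\mathbb E\Psi_r=\mu_r/\beta_i,\qquad\mathbb E(a_e-\theta_e)\Psi_r=-\theta_e\mu_r/\beta_i\quad\text{for all }e\ni i.\tag{6}$$

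Taylor expansion in $a_e$ and the central limit theorem give, uniformly,

$$\mathbb EK^o_r(\xi)=o(1),\qquad\mathbb E(a_e-\theta_e)K^o_r(\xi)=\theta_e(\mu_r+o(1))/\beta_i.$$

So (6) prescribes a value $o(1)$ for $\mathbb EH_r$, and values $o(D^{-1/2})$ for the $\mathbb E(a_e-\theta_e)H_r$. The squares of these values sum to $o(1)$.

The functions $1$ and $a_e-\theta_e$ are orthogonal, with norms bounded below. On their span, the prescribed values therefore define a linear functional of norm $o(1)$ with respect to $L^2$. On the same span $\|f\|_4\le C\|f\|_2$, so Hölder's inequality gives $\|f\|_2\le C\|f\|_1$. By the Hahn–Banach theorem, the functional extends to $L^1$ with norm $o(1)$. It is thus represented by a function $H_r$ with $\|H_r\|_\infty=o(1)$.

The prescribed values sum to zero over $r$, so we may take $H_R=-\sum_{r<R}H_r$. Since $K$ is bounded below, the probabilities above are valid for large $N$.

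By (6), $\mathbb E[v^i_e1\{Y_i=r\}]=\mathbb Ea_e\Psi_r=0$. Also $\mathbb P(Y_i=r)\to\nu_r$ and $\beta\,\mathbb E[z_i1\{Y_i=r\}]\to\nu_rg_r$. The nodes are independent given $G$, and $\beta=o(\sqrt N)$, so $Y$ has profile $(\nu,g)$. Proposition B.2 completes the proof. ∎

#### B.3 Proof of Theorem 2

Dividing the noise loses a constant, because the sharp threshold needs both endpoints to use all of it. We proceed in the opposite direction. We start from a noise field whose node sums fluctuate too little. Independent node variables then restore the missing fluctuation. The following lemma bounds the entropy cost of the first step.

**Lemma B.4.** *Let $G$ be regular. Let the $x_e$ be i.i.d. with mean zero and variance one, bounded by a constant. Put $\xi_i=D^{-1/2}\sum_{e\ni i}x_e$. For fixed $\kappa>0$,*

$$-\log\mathbb E\,e^{-\kappa\|\xi\|_2^2/2}\le\frac N2\log(1+\kappa)+o(N).$$

*Proof.* For $\lambda\in[0,\kappa]$, let $\langle\cdot\rangle$ denote expectation under the law tilted by $e^{-\lambda\|\xi\|_2^2/2}$. The left side equals $\frac12\int_0^\kappa\langle\|\xi\|_2^2\rangle\,d\lambda$. So it suffices to prove $(1+\lambda)\langle\|\xi\|_2^2\rangle\le N+o(N)$, uniformly in $\lambda$.

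For an edge $e$ joining $i$ and $j$, put $\xi_i^e=\xi_i-x_e/\sqrt D$ and $h_e=(\xi_i^e+\xi_j^e)/\sqrt D$. Then $h_e$ is bounded. Given the other edges, $x_e$ is tilted by $\exp(-\lambda h_ex-\lambda x^2/D)$. Its conditional mean is $\psi(h_e)+O(1/D)$, where $\psi$ is nonincreasing and $\psi(h)=-\lambda h+O(h^2)$. Its conditional second moment is $1+O(|h_e|+1/D)$.

We first bound fourth moments. We have

$$\sum_i\xi_i^4=D^{-1/2}\sum_ex_e(\xi_i^3+\xi_j^3),\qquad\xi_i^3-(\xi_i^e)^3=O\big((1+\xi_i^2)/\sqrt D\big).$$

The quantity $(\xi_i^e)^3+(\xi_j^e)^3$ has the sign of $h_e$, so its product with $\psi(h_e)$ is nonpositive. Therefore

$$\Big\langle\sum_i\xi_i^4\Big\rangle\le C\Big\langle\sum_i(1+\xi_i^2+|\xi_i|^3)\Big\rangle.$$

By Young's inequality, $\langle\sum_i\xi_i^4\rangle=O(N)$. It follows that $\sum_e\langle|h_e|^3+|h_e|/D\rangle=O(N/\sqrt D)$.

Next, $\|\xi\|_2^2=\sum_e(x_eh_e+2x_e^2/D)$, and $G$ has $(1+o(1))ND/2$ edges. Hence

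$$\langle\|\xi\|_2^2\rangle=N-\lambda\sum_e\langle h_e^2\rangle+o(N)=N-\frac\lambda D\sum_e\langle(\xi_i+\xi_j)^2\rangle+o(N).$$

By (G1) and (G2), $\sum_e(\xi_i+\xi_j)^2\ge(1-o(1))D\|\xi\|_2^2$. This proves the claim. ∎

**Step 1: the construction.** It suffices to take $\Omega=[N]$, since the covariates outside $\Omega$ can be erased afterwards. Choose $\tau\in(\Lambda(\nu,g),1)$, and let $K$ be the kernel of Lemma B.3 for $(\nu,g/\tau)$. Set

$$m=\frac{\tau\sqrt{1-\vartheta^2}}{\vartheta\sqrt D},\qquad\kappa=\frac{\tau^2}{1-\tau^2},\qquad M=D^{1/4},\qquad b(y)=e^{-m(y+\max(M,|y|))}.$$

Then $\beta m\to\tau$ and $0<b\le1$.

Let $y_i=m+\gamma_i$, where the $\gamma_i$ are i.i.d. standard normal and independent of $(z,s,G)$. Draw $Y_i$ from $K(z_iy_i)$. The pairs $(z_i,Y_i)$ are i.i.d., with $\mathbb P(Y_i=r)\to\nu_r$ and

$$\mathbb E[z_i1\{Y_i=r\}]=\mathbb EK^o_r(m+\zeta)=m\nu_rg_r/\tau+O(m^2).$$

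So $Y$ has profile $(\nu,g)$.

For irregular $G$, let $W'=W$ be independent of $Y$ given $z$. From now on, fix a regular $G$. Put $b_i=b(y_i)$, $\bar b=\mathbb Eb_i$ and $u_i=b_i/\bar b-1$. We have $b(y)=e^{-mM}e^{-m\tilde y}$, where $\tilde y=y+(|y|-M)_+\ge-M$. Since $mM\to0$, Taylor expansion gives

$$\bar b\to1,\qquad u_i/m+\gamma_i\to0\ \text{ in every }L^p,\ p<\infty.\tag{7}$$

Let $\vartheta_0=\vartheta/\bar b^2$, which tends to $\varepsilon$. Write $\Pi_\theta$ for the law of i.i.d. edge signs with mean $\theta$. Independently of $(z,s,y,Y)$, draw $\eta^0$ from

$$P^0\propto e^{-\kappa\|\xi^0\|_2^2/2}\,\Pi_{\vartheta_0},\qquad\xi_i^0=\frac{\sum_{e\ni i}(\eta^0_e-\vartheta_0)}{\sqrt{(1-\vartheta_0^2)D}}.$$

Write $J=\mathrm{KL}(P^0\|\Pi_{\vartheta_0})$ and $Q=\mathbb E\|\xi^0\|_2^2$. The sum $J+\kappa Q/2$ is minus the logarithm of the normalizing constant of $P^0$. So Lemma B.4 gives

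$$J+\frac\kappa2Q\le\frac N2\log(1+\kappa)+o(N).\tag{8}$$

In particular $J$ and $Q$ are $O(N)$.

Given all these variables, let the $a^i_e$ be independent signs with means $b_i$. Define $W'$ by (5), with $\eta$ replaced by

$$\eta^*_e=\eta^0_ea^i_ea^j_e.$$

**Step 2: opacity.** Put $v^i_e=z_ia^i_e$. The function $b(y)\varphi(y-m)$ is even. Therefore

$$\mathbb E[v^i_e1\{Y_i=r\}]=\int K^o_r(y)\,b(y)\,\varphi(y-m)\,dy=0.$$

By Proposition B.2, the law of $(z,W',Y)$ is $k$-opaque.

**Step 3: the noise is almost i.i.d.** Let $P^*$ be the law of $\eta^*$. We show that

$$\mathrm{KL}(P^*\|\Pi_\vartheta)=o(N).\tag{9}$$

Given $y$, the channel from $\eta^0$ to $\eta^*$ maps $\Pi_{\vartheta_0}$ to the product law $\Pi^y$ with means

$$\vartheta_e=\vartheta_0b_ib_j=\vartheta(1+u_i)(1+u_j)\in(0,\vartheta_0].$$

By data processing, the divergence of the conditional law of $\eta^*$ from $\Pi^y$ is at most $J$. Writing $\mathrm{MI}$ for mutual information, we obtain

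$$\mathrm{KL}(P^*\|\Pi_\vartheta)\le J+\mathbb E\log\frac{\Pi^y(\eta^*)}{\Pi_\vartheta(\eta^*)}-\mathrm{MI}(y;\eta^*).\tag{10}$$

Consider the middle term. Let $\bar\eta_e=\mathbb E\eta^0_e$, so that $\mathbb E[\eta^*_e\mid y]=\vartheta_e+(\bar\eta_e-\vartheta_0)b_ib_j$. Let $d(\cdot,\cdot)$ be the divergence between two signs with given means. The middle term equals

$$\sum_e\mathbb E\,d(\vartheta_e,\vartheta)+\sum_e(\bar\eta_e-\vartheta_0)\,\mathbb E\Big[\frac{\vartheta_e}{\vartheta_0}(\operatorname{artanh}\vartheta_e-\operatorname{artanh}\vartheta)\Big].$$

By (7), each term of the first sum is $(1+o(1))\vartheta^2m^2/(1-\vartheta^2)=(1+o(1))\tau^2/D$. In the second sum, each expectation is $O(1/D)$, because $\mathbb E\vartheta_e=\vartheta$ and $\operatorname{Var}\vartheta_e=O(1/D)$. Pinsker's inequality gives $\sum_e(\bar\eta_e-\vartheta_0)^2\le2J$, so $\sum_e|\bar\eta_e-\vartheta_0|=O(N\sqrt D)$. Hence

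$$\mathbb E\log\frac{\Pi^y(\eta^*)}{\Pi_\vartheta(\eta^*)}=\frac{N\tau^2}2+o(N).\tag{11}$$

For the last term of (10), let $\xi_i^*=\sum_{e\ni i}(\eta_e^*-\vartheta)/\sqrt{(1-\vartheta^2)D}$. Decompose

$$\eta^*_e-\vartheta=\eta^0_e(a^i_ea^j_e-b_ib_j)+\eta^0_eb_i(b_j-\bar b)+b_i\bar b(\eta^0_e-\vartheta_0)+\vartheta u_i,$$

and sum each of the four parts over $e\ni i$.

- The first part has conditionally independent centered terms with variances $1-b_i^2b_j^2$. Its second moment is $o(D)$.
- The second part is a sum over distinct neighbors $j$ of independent centered variables of variance $O(1/D)$. Their weights are bounded by the edge multiplicities. By (G1) and (G2), its second moment is $o(D)$.
- After normalization, the third part is $\xi^0_i$ times an independent factor that tends to one in $L^2$.
- After normalization, the fourth part is $-\tau\gamma_i+o(1)$ in $L^2$, by (7).

Since $Q=O(N)$, it follows that

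$$\mathbb E\|\xi^*-\xi^0+\tau\gamma\|_2^2=o(N).\tag{12}$$

We use the variational bound of [18]: for any conditional density $p$,

$$\mathrm{MI}(y;\eta^*)\ge\mathbb E\log\frac{p(\gamma\mid\eta^*)}{\prod_i\varphi(\gamma_i)}.$$

Take $p$ to be the density of $\mathcal N(-\tau\xi^*,(1-\tau^2)I)$. By (12) and the independence of $\gamma$ and $\xi^0$,

$$\mathbb E\|\gamma+\tau\xi^*\|_2^2=(1-\tau^2)^2N+\tau^2Q+o(N).$$

Since $1+\kappa=1/(1-\tau^2)$, this gives

$$\mathrm{MI}(y;\eta^*)\ge\frac{N\tau^2}2-\frac\kappa2Q+\frac N2\log(1+\kappa)-o(N).\tag{13}$$

Substituting (11) and (13) into (10), and then using (8), proves (9).

**Step 4: coupling.** Marton's inequality [17] states that a law $\mu$ and a product law $\Pi$ on $\{\pm1\}^n$ can be coupled with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\mu\|\Pi)/2}$. Here $n=O(ND)$. By (9), we can draw $\eta\sim\Pi_\vartheta$, using only $G$, $\eta^*$ and fresh randomness, at expected distance $o(N\sqrt D)$ from $\eta^*$.

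Given $G$, the vector $\eta^*$ is independent of $(z,s)$, and therefore so is $\eta$. Define $W$ from $\eta$ by (5). Then $(z,s,W)$ follows Definition 1. Each disagreement between $\eta$ and $\eta^*$ changes two entries of the networks. ∎

#### B.4 Proof of Corollary 4

(a) Let $A$ be the set of nodes with noisy label $+1$. An agreement of $1/2+a/\beta$ gives $\beta z(A)/N=a+o(1)$. Since $\mathcal I\le\mathcal I(1/2)=1/\sqrt{2\pi}$, Theorem 1(a) applies. For the converse, the profile $\nu=(1/2,1/2)$, $g=(2a,-2a)$ has strength $a\sqrt{2\pi}$. Apply Theorem 2 with $a=(1-\delta/2)/\sqrt{2\pi}$.

(b) Let $|y_i|<y_0$ for all $i$, and put $A_t=\{i:y_i>t\}$. Then

$$y^\top z=\int_{-y_0}^{y_0}z(A_t)\,dt+o(N/\beta).$$

Let $\bar y$ have the empirical law of $y$, coupled increasingly with $\zeta$. Then

$$\int_{-y_0}^{y_0}\mathcal I(|A_t|/N)\,dt=\mathbb E\bar y\zeta\le1.$$

So some $A_t$ satisfies Theorem 1(a), with $\delta/(4y_0)$ in place of $\delta$.

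For the converse, cut the line into $R$ intervals of Gaussian mass $\nu_r=1/R$. Let $e_r$ be the conditional mean of $\zeta$ on the $r$-th interval. The profile with $g=(1-\delta/2)e$ has strength $1-\delta/2$. Apply Theorem 2 and set $y_i=e_{Y_i}$. Then

$$\|y\|_2^2/N\to\sum_r\nu_re_r^2<1,\qquad\beta y^\top z/N\to(1-\delta/2)\sum_r\nu_re_r^2.$$

The last limit exceeds $1-\delta$ when $R$ is large. ∎
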